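# How often must one tilt? The $\log^2(1/\varepsilon)$ threshold for feedback in rare-event importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shifting Gaussian noise of variance $\varepsilon$ once, to the instanton, gives an importance sampler whose coefficient of variation (CoV) diverges like $\varepsilon^{-1/4}$. We ask how often the shift must be revised along a sample path to stop this divergence. For smooth events on Wiener space with a nondegenerate instanton, we determine for every time grid, up to constant factors, the least relative second moment of any drift updated only on that grid. The best grid with $k$ stages gives $\varepsilon^{-1/2}(2-\varepsilon^{1/k})^{-k/2}$, and rescaling the amplitude of a single instanton attains this order. A bounded CoV therefore takes of order $\log^2(1/\varepsilon)$ stages. This remains true when updates may occur at arbitrary stopping times. For $k\sim\alpha\log^2(1/\varepsilon)$, the optimal squared CoV tends to $e^{1/(2\alpha)}-1$ with scheduled updates and to $e^{1/(6\alpha)}-1$ with triggered updates. The optimal Kullback–Leibler divergences tend to $1/(4\alpha)$ and $1/(12\alpha)$. These limits do not depend on the dynamics, the dimension, or the curvature of the event.

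## 1. Introduction

A rare event of a weakly perturbed dynamical system usually occurs along one most likely realization of the noise, the *instanton*. Adding the instanton to the noise and reweighting is the simplest form of instanton-based importance sampling, called *vanilla IBIS* by Li, Reimann, Schorlepp and Stadler [14]. They prove that its CoV grows like $\varepsilon^{-1/4}$ as the noise strength $\varepsilon$ tends to zero. Their remedies are a control variate and a non-Gaussian, curvature-corrected proposal. They contrast these with the closed-loop sampler of [17], which keeps the exponential tilt but recomputes it along the trajectory.

Between one tilt and continuous feedback lie the samplers that revise their tilt $k$ times. This class contains every drift-based sampler run with a time-stepping scheme that freezes the control during each step, however that control was computed. We determine how well such samplers can perform.

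### 1.1. Motivating example: the endpoint of a Brownian motion

Consider the event $\sqrt\varepsilon B_1\ge z$. Conditioned on it, the path behaves like a Brownian bridge until the remaining time is of order $\varepsilon$. Suppose one stage reduces the remaining time by a factor $\rho$. Over that stage, the bridge increment has $\rho$ times the variance of a free increment.

A tilt can match the mean of this increment, but it cannot change the variance. The second moment of the weight is then multiplied by
$$1+\chi^2\big(\mathcal N(0,\rho)\,\|\,\mathcal N(0,1)\big)=[\rho(2-\rho)]^{-1/2}.$$
Passing from remaining time $1$ to $\varepsilon$ in $k$ equal ratios suggests the total
$$\Psi_k^*(\varepsilon):=\varepsilon^{-1/2}\big(2-\varepsilon^{1/k}\big)^{-k/2}.\tag{1.1}$$

| $k$ | 1 | 2 | 4 | 8 | 16 | 32 | 64 | 128 |
|---|---|---|---|---|---|---|---|---|
| $\Psi^*_k(10^{-4})$ | 70.7 | 50.3 | 27.7 | 12.4 | 5.5 | 2.8 | 1.8 | 1.4 |

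This calculation is only a heuristic. We prove that (1.1) has the correct order for nonlinear problems and arbitrary controls, uniformly in $k$.

### 1.2. Main questions and contributions

Write $L=\log(1/\varepsilon)$. The first question is what feedback can achieve on a prescribed grid. Theorem 3.1 answers it with a product formula in which the problem enters only through the distribution of the instanton's energy over time. A fixed grid leaves the rate $\varepsilon^{-1/4}$ unchanged. For a bounded CoV, a uniform grid needs of order $1/\varepsilon$ steps when the noise is nondegenerate, whereas the best grid needs of order $L^2$. The sampler attaining these orders uses one instanton and no Hessian.

The second question is whether it helps to choose the update times from the path. Theorem 4.1 shows that, on the scale $L^2$, this saves exactly a factor of three in the number of stages. It also shows that a vanishing CoV is possible if and only if $k/L^2\to\infty$.

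The third question is whether the obstruction is caused only by rare large weights. It is not. By Theorem 4.2, a bounded number of samples fails with high probability when $k=o(L^2)$. When $k=o(L)$, the sample size $\varepsilon^{-1/2+o(1)}$ of vanilla IBIS remains necessary.

All results concern unbiased, untruncated estimators on path space.

### 1.3. Related literature

Our setting and assumptions are path-space versions of those in [14]. Wang, Katsevich and Tong [18] independently study essentially the same non-Gaussian proposal as [14] and give non-asymptotic bounds on a high-probability event. Neither paper analyzes repeated tilting.

State-dependent tilting is developed in [8, 17]. The closest positive result we know is that of Blanchet, Leder and Glynn [3]. They obtain bounded relative error for light-tailed random walks by recomputing the tilt at each step, which in our scaling means about $1/\varepsilon$ updates. Our sampler (2.3) is a clipped version of their idea. We show that $\log^2(1/\varepsilon)$ updates suffice and that no control can manage with fewer.

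General bounds on the relative error in terms of the distance to the optimal control appear in [13, 16]. The variance mismatch of §1.1 is familiar from the modified diffusion bridge [9]. Geometric grids and squared logarithms also occur in upper bounds for diffusion models [2].

The factor three between periodic and threshold sampling of Brownian motion is due to Åström and Bernhardsson [1]; see [10] for stochastic integrals. The optimality of threshold sampling is studied by majorization in [11, 12], and Lemma B.2 uses that method. What is new here is the reduction of optimal rare-event sampling to this tracking problem, with matching bounds. Our argument for necessary sample sizes follows Chatterjee and Diaconis [6].

### 1.4. Organization

Section 2 defines the problem and the samplers. Section 3 treats prescribed grids. Section 4 gives the sharp constants and the necessary sample sizes, and §5 discusses the scope of the results. The proofs are in Appendices A and B.

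## 2. Problem formulation and the family of multistage tilts

### 2.1. Small-noise rare-event problem

Let $\mathcal W=C_0([0,1];\mathbb R^d)$, with supremum norm $\|\cdot\|$, canonical filtration $(\mathcal F_t)$ and Wiener measure $\gamma$. Let $\mathcal H$ be the Cameron–Martin space, with $|v|_{\mathcal H}^2=\int_0^1|\dot v|^2dt$. The noise $\eta$ has the law $\pi_\varepsilon$ of $\sqrt\varepsilon B$. For a continuous $F:\mathcal W\to\mathbb R$ and $z>F(0)$, set
$$A=\{F\ge z\},\qquad P_\varepsilon=\pi_\varepsilon(A),\qquad \nu_\varepsilon=\pi_\varepsilon(\,\cdot\mid A).$$

Suppose that $|\cdot|_{\mathcal H}$ has a unique minimizer $\eta_z$ on $A\cap\mathcal H$. Suppose also that $F$ is twice continuously Fréchet differentiable near $\eta_z$, with $DF(\eta_z)\ne0$. Then $\langle\eta_z,\cdot\rangle_{\mathcal H}=\lambda_zDF(\eta_z)$ for some $\lambda_z>0$. Define
$$r=|\eta_z|_{\mathcal H},\quad e_z=\frac{\eta_z}{r},\quad e(t)=\dot e_z(t),\quad h(t)=\int_t^1|e|^2,\quad \tau(u)=-\frac{\lambda_z}{2r}D^2F(\eta_z)[u,u].$$
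Thus $h(t)$ is the fraction of the instanton's energy that remains after time $t$. Since $DF(\eta_z)$ is a measure, $e$ has bounded variation.

**Assumption 2.1 (instanton).** The conditions above hold, and

1. $|v|_{\mathcal H}^2+2r\tau(v)>0$ for all nonzero $v\in\mathcal H$ orthogonal to $\eta_z$;
2. $e(t)\neq0$ for almost every $t$.

**Assumption 2.2 (variance).** In addition, $\eta_z$ is the unique minimizer of $|\eta+\eta_z|_{\mathcal H}$ on $A\cap\mathcal H$, and $|v|^2_{\mathcal H}+4r\tau(v)>0$ for all $v$ as in condition 1.

Assumption 2.2 is the condition under which [14] computes the variance of vanilla IBIS. We need it only for upper bounds.

The framework includes smooth functions of the final state of an SDE with additive noise and smooth drift, provided solutions exist for every continuous forcing. If the noise matrix is invertible, then $|e|$ is bounded away from zero, because $e$ is an invertible linear image of a nonzero solution of the adjoint equation.

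We use the coordinates
$$\eta=\eta_z+\sqrt\varepsilon\,\omega,\qquad m(t)=\int_0^te\cdot d\omega,\qquad s=\frac{m(1)}{\sqrt\varepsilon},\qquad u=\omega-m(1)e_z,$$
and regard all measures as laws of $\omega$. Vanilla IBIS is then $\gamma$, and $d\pi_\varepsilon/d\gamma=e^{-r^2/(2\varepsilon)-rs}$. Let $\beta$ be the law of $u$ under $\gamma$, that is, Wiener measure conditioned on $m(1)=0$. Then
$$d\gamma=\sqrt{\varepsilon/2\pi}\;e^{-\varepsilon s^2/2}\,\beta(du)\,ds.\tag{2.1}$$
We need the following form of the classical second-order asymptotics (compare [14]).

**Proposition 2.3 (limiting conditional law).** *Under Assumption 2.1, the density $f_\varepsilon=C_\varepsilon^{-1}\mathbf 1_Ae^{-rs-\varepsilon s^2/2}$ of $\nu_\varepsilon$ with respect to $\beta\otimes ds$ converges almost everywhere and in $L^1$ to*
$$f=C_0^{-1}\mathbf 1_{\{s\ge\tau(u)\}}e^{-rs}.$$
*The normalizing constants satisfy $C_\varepsilon\to C_0=r^{-1}\mathbb E_\beta e^{-r\tau}\in(0,\infty)$.*

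### 2.2. Multistage tilts

A *$k$-stage tilt* consists of stopping times $0=T_0\le\dots\le T_k=1$ and $\mathcal F_{T_j}$-measurable random functions $c_j\in L^2([0,1];\mathbb R^d)$. Its proposal $\mu$ is the law of
$$d\eta=c(t)\,dt+\sqrt\varepsilon\,dB,\qquad c(t)=c_j(t)\ \text{ for }T_j\le t<T_{j+1}.$$
At each update, the sampler may thus choose any open-loop control based on the whole past. The tilt is *scheduled* if the $T_j$ are deterministic. In the general case we call it *triggered*.

The estimator
$$\mathbf 1_A\exp\Big(-\frac1\varepsilon\int_0^1c\cdot d\eta+\frac1{2\varepsilon}\int_0^1|c|^2dt\Big)$$
is unbiased. Let $\widehat P_M$ be the average of $M$ independent copies. The relative second moment of one copy is
$$\mathcal R(\mu):=1+\mathrm{CoV}^2=\int\Big(\frac{d\nu_\varepsilon}{d\mu}\Big)^2d\mu.\tag{2.2}$$

### 2.3. Rescaled IBIS

Fix a grid $0=t_0<\dots<t_k=1$ and a small $\theta>0$. *Rescaled IBIS* uses
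$$c_j(t)=r_j\,e(t),\qquad r_j=\text{the point of }[r-\theta,r+\theta]\text{ nearest to }\ \frac{r-\int_0^{t_j}e\cdot d\eta}{h(t_j)}.\tag{2.3}$$
Before clipping, this is the cheapest control that reaches the tangent hyperplane of $A$ at $\eta_z$. The clipping keeps the weights integrable where $A$ extends below that hyperplane. For $k=1$, the sampler is vanilla IBIS.

## 3. Coefficient of variation analysis on a time grid

For a grid $\mathcal T=(t_0,\dots,t_k)$, define
$$\rho_j=\frac{h(t_{j+1})+\varepsilon}{h(t_j)+\varepsilon},\qquad \Psi(\mathcal T,\varepsilon)=\prod_{j=0}^{k-1}\big[\rho_j(2-\rho_j)\big]^{-1/2}.$$

**Theorem 3.1 (optimal second moment on any grid).** *The following hold for $\varepsilon\le\varepsilon_0$, with positive constants $\varepsilon_0,c,C$ that do not depend on $k$ or on the grid.*

1. *Under Assumption 2.1, every tilt scheduled on $\mathcal T$ satisfies $\mathcal R(\mu)\ge c\,\Psi(\mathcal T,\varepsilon)$.*
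2. *Under Assumption 2.2, rescaled IBIS with a sufficiently small fixed $\theta$ satisfies $\mathcal R(\mu)\le C\,\Psi(\mathcal T,\varepsilon)$.*

Below, $\asymp$ means that the ratio of the two sides lies between such constants.

**Corollary 3.2 (best grid).** *Under Assumption 2.2, the infimum of $\mathcal R$ over scheduled $k$-stage tilts is $\asymp\Psi_k^*(\varepsilon)$. Rescaled IBIS attains this order when the numbers $h(t_j)+\varepsilon$ form a geometric sequence. For $k=k(\varepsilon)$, the infimum stays bounded if and only if $\liminf k/L^2>0$.*

**Corollary 3.3 (uniform grid).** *Suppose that Assumption 2.2 holds and that $|e|$ is bounded away from zero. On the uniform grid with $n$ steps, the infimum of $\mathcal R$ is*
$$\asymp\Big(1+\frac1{n\varepsilon}\Big)^{1/2}.$$

At a fixed time step, therefore, the best feedback control improves on vanilla IBIS by only a bounded factor as $\varepsilon\downarrow0$. This holds whether the control comes from recomputed instantons, from a Hamilton–Jacobi–Bellman equation, or from training.

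## 4. Sharp constants, Kullback–Leibler divergence, and sample size

### 4.1. The critical number of stages

The constants in Theorem 3.1 depend on the geometry of $A$. On the scale $k\asymp L^2$, this dependence disappears from the optimum.

**Theorem 4.1 (universal limits).** *Suppose that Assumption 2.2 holds and that $k/L^2\to\alpha\in[0,\infty]$. The infima over $k$-stage tilts have the following limits as $\varepsilon\downarrow0$.*

| | $\inf\mathcal R(\mu)$ | $\inf\mathrm{KL}(\nu_\varepsilon\Vert\mu)$ |
|---|---|---|
| scheduled | $e^{1/(2\alpha)}$ | $1/(4\alpha)$ |
| triggered | $e^{1/(6\alpha)}$ | $1/(12\alpha)$ |

*The lower bounds require only Assumption 2.1.*

To see why, use the logarithmic time $-\log h(t)$, in which the problem has length about $L$. The curvature of $A$ matters only near the start of this interval, and the exponential profile in $s$ only near its end. Both can be handled with a negligible share of the stages. In between, the normalized optimal drift is an Ornstein–Uhlenbeck process that is the same for every problem. The least integrated squared error in tracking it is asymptotically $L^2/(2k)$ with scheduled updates and $L^2/(6k)$ with triggered ones.

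### 4.2. Necessary sample size

A large second moment need not imply that an estimator typically fails [6]. In the present problem, too few stages do cause failure.

**Theorem 4.2 (failure below the threshold).** *Suppose that Assumption 2.1 holds, and consider any family of triggered $k(\varepsilon)$-stage tilts. Then $\widehat P_M/P_\varepsilon\to0$ in probability in each of the following cases:*

1. *$k=o(L^2)$ and $M$ is fixed;*
2. *$k=o(L)$ and $M\le\varepsilon^{-1/2+\delta}$ for a fixed $\delta\in(0,1/2)$.*

## 5. Discussion and outlook

The divergence identified in [14] can be removed within the class of exponential tilts, at the price of order $\log^2(1/\varepsilon)$ updates. These must accumulate geometrically where the instanton's energy runs out. On a grid that does not resolve this range, no choice of drift improves the rate. This supports the use of proposals that also change the shape of the noise distribution, such as those of [14, 18].

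Rescaled IBIS is explicit, but we prove only that it has the optimal order. The samplers approaching the constants of Theorem 4.1 use the Hessian and come from an approximation argument. We have not tested either numerically.

Continuity of $F$ excludes general multiplicative noise, and our lower bounds do not cover mixtures of tilts weighted by the mixture density. The optimal power of $\varepsilon$ for triggered tilts with $k\asymp L$ also remains open.

## Appendix A. Proofs for the CoV analysis

Throughout, $\varepsilon$ is small and $x_-=\max(-x,0)$. Under a tilt, $\omega$ is a standard Brownian motion with drift $b=(c-re)/\sqrt\varepsilon$.

We use Anderson's inequality [4]: if $U$ is a centered Gaussian vector and $S$ is closed, convex and symmetric, then $\mathbb P(U+v\in S)\le\mathbb P(U\in S)$ for every $v$.

Call a centered Gaussian law *narrower* than a second one if the second is its convolution with a centered Gaussian law. The narrower law gives at least as much mass to every such $S$. Reweighting a centered Gaussian law by $\exp(-\sum_j w_j\xi_j^2)$, with $w_j\ge0$ and independent linear functionals $\xi_j$, produces a narrower law.

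### A.1. Local and global estimates

**Lemma A.1.** *Let $p=1$ under Assumption 2.1, or $p=2$ under Assumption 2.2. There are $\delta_0>0$, $p_0>1$ and a function $\Xi(u)$ such that the following hold for all small $\theta>0$, with $A_0=A\cap\{\|\eta-\eta_z\|<\delta_0\}$.*

*(a) On $A_0$, we have $e^{-prs+\theta|s|}\le e^{-\theta|s|}\,\Xi(u)$. Moreover, $\mathbb E_{\beta'}\Xi^{p_0}\le C$ uniformly over all $\beta'$ narrower than $\beta$, including $\beta$ itself.*

*(b) $\mathbb E_\gamma[\mathbf 1_{A\setminus A_0}e^{-prs+\theta|s|}]\le e^{-c/\varepsilon}$.*

*(c) Uniformly on bounded sets of $(u,s)$, we have $\lambda_z(F(\eta)-z)/(r\varepsilon)\to s-\tau(u)$.*

*Proof.* We have $\eta-\eta_z=\varepsilon se_z+\sqrt\varepsilon u$ and $\varepsilon|s|+\sqrt\varepsilon\|u\|\le C\|\eta-\eta_z\|$. Taylor's formula therefore gives
$$\frac{\lambda_z}{r\varepsilon}(F(\eta)-z)=s-\tau(u)+o(1)\,(|s|+\|u\|^2)\qquad\text{as }\|\eta-\eta_z\|\to0.$$
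This proves (c). It also shows that, for any $\kappa>0$, we can choose $\delta_0$ so that $s_-\le\tau(u)_-+\kappa\|u\|^2$ on $A_0$.

The Cameron–Martin unit ball of $\beta$ is $\{v\perp\eta_z:|v|_{\mathcal H}\le1\}$. It is compact in $\mathcal W$, and $pr\tau_-<1/2$ on it. For some $\theta_0\in(0,r/2)$, the continuous 2-homogeneous function
$$Q(v)=(pr+3\theta_0)\tau(v)_-+\theta_0\|v\|^2$$
thus has maximum less than $1/2$ on this ball. The Gaussian large deviation upper bound [7] gives $\beta(Q\ge y)\le e^{-(1+c)y}$ for large $y$. Hence $\mathbb E_\beta e^Q<\infty$.

Set
$$p_0=\frac{pr+3\theta_0}{pr+2\theta_0},\qquad \kappa=\frac{\theta_0}{3(pr+3\theta_0)},\qquad \Xi(u)=\exp\big[(pr+2\theta_0)(\tau(u)_-+\kappa\|u\|^2)\big].$$
The pointwise bound in (a) then holds for $\theta\le\theta_0$.

For the moment bound, let $u\sim\beta'$ and let $u'$ be an independent centered Gaussian with $\bar u=u+u'\sim\beta$. Since $\tau$ is a bounded quadratic form,
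$$\tau(u)_-+\kappa\|u\|^2\le\tau(\bar u)_-+3\kappa\|\bar u\|^2+C\|u'\|^2.$$
So $\Xi(u)^{p_0}\le e^{Q(\bar u)+C\|u'\|^2}$. By Anderson's inequality, $\mathbb P(\|u'\|\le K)\ge1/2$ for some $K$ depending only on $\beta$. Independence gives $\mathbb E\,\Xi(u)^{p_0}\le2e^{CK^2}\mathbb E_\beta e^Q$.

For (b), put $v=\eta-\eta_z$ and
$$I_p(v)=\tfrac12|v|_{\mathcal H}^2+pr\langle e_z,v\rangle_{\mathcal H}=\tfrac12\big(|\eta+(p-1)\eta_z|_{\mathcal H}^2-p^2r^2\big).$$
This function has compact sublevel sets in $\mathcal W$. By uniqueness of the minimizer it is positive on the closed set $A\setminus A_0$, so it has a positive lower bound there. On that set we also have $|\langle e_z,v\rangle_{\mathcal H}|\le C(1+I_p(v))$. Thus $I_p-\theta|\langle e_z,\cdot\rangle_{\mathcal H}|$ has a positive lower bound for small $\theta$. Schilder's theorem and Varadhan's upper bound [7] give (b); the moment condition holds because the exponent grows linearly. ∎

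By (2.1), the lemma implies
$$\mathbb E_\gamma\big[\mathbf 1_Ae^{-prs+\theta|s|}\big]\le C\sqrt\varepsilon.\tag{A.1}$$

*Proof of Proposition 2.3.* Take $p=1$. Part (c) gives almost everywhere convergence of the unnormalized densities. Part (a) dominates them on $A_0$, and part (b) shows that the remaining mass tends to zero. ∎

### A.2. Proof of Theorem 3.1, lower bound

Write $h_j=h(t_j)$, $H_j=h_j+\varepsilon$ and $m_j=m(t_j)$. Since $\prod_j\rho_j=\varepsilon/H_0$,
$$\Psi=\sqrt{H_0/\varepsilon}\;\Pi,\qquad\text{where }\ \Pi:=\prod_j(2-\rho_j)^{-1/2}.\tag{A.2}$$
Define
$$\zeta_j=m_{j+1}-\rho_jm_j,\qquad G(\omega)=\exp\Big(-\sum_j\frac{\zeta_j^2}{2H_{j+1}}\Big).$$
Our test function is $\widetilde G(\omega)=G(\omega-\sqrt\varepsilon s_0e_z)$, where $s_0=2+\sup_{\|u\|\le1}\tau(u)$.

*Second moment under the proposal.* Under any tilt scheduled on $\mathcal T$, and given $\mathcal F_{t_j}$, the shifted variable $\zeta_j$ is Gaussian with variance $H_j(1-\rho_j)$. The expectation of $e^{-\zeta_j^2/H_{j+1}}$ is largest when the mean is zero. Conditioning successively gives
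$$\mathbb E_\mu\widetilde G^2\le\prod_j\Big(\frac{\rho_j}{2-\rho_j}\Big)^{1/2}=\sqrt{\varepsilon/H_0}\;\Pi.$$

*First moment under the target.* Let $\beta^\varepsilon$ be $\gamma$ reweighted by $e^{-s^2/2}$ and normalized. Under it, $u\sim\beta$ and $s\sim\mathcal N(0,1/H_0)$ are independent. In the clock $1-h(t)$, the process $m$ is a Brownian bridge of length $H_0$. The $\zeta_j$ are therefore independent and centered, with variances $H_{j+1}(1-\rho_j)$. Hence $\mathbb E_{\beta^\varepsilon}G=\Pi$.

Let $S=\{\|u\|\le1,\ |s|\le1\}$. By Lemma A.1(c) and Proposition 2.3, $f_\varepsilon(u,s+s_0)\ge c$ on $S$. Since $G\beta^\varepsilon/\Pi$ is narrower than $\beta^\varepsilon$,
$$\mathbb E_{\nu_\varepsilon}\widetilde G=\int f_\varepsilon(u,s+s_0)\,G\;d\beta\,ds\ge c\,\mathbb E_{\beta^\varepsilon}[G\mathbf 1_S]\ge c\,\Pi\,\beta^\varepsilon(S)\ge c'\Pi.$$

By Cauchy–Schwarz, $\mathcal R(\mu)\ge(\mathbb E_{\nu_\varepsilon}\widetilde G)^2/\mathbb E_\mu\widetilde G^2\ge c'^2\,\Psi$. ∎

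### A.3. Proof of Theorem 3.1, upper bound

*The weight.* Take $\theta$ as in Lemma A.1 with $p=2$. On stage $j$, the drift of $\omega$ is $a_je(t)$, where $a_j$ maximizes
$$g_j(a)=-am_j-a^2h_j/2\qquad\text{over }|a|\le\theta/\sqrt\varepsilon.$$
Girsanov's formula and $a_0=0$ give
$$\log\frac{d\gamma}{d\mu}=\sum_{j=0}^{k-1}\big[g_{j+1}(a_j)-g_j(a_j)\big]=g_k(a_{k-1})-\sum_{j=0}^{k-2}\big[g_{j+1}(a_{j+1})-g_{j+1}(a_j)\big].$$
Here $g_k(a_{k-1})\le\theta|s|$, and every bracket in the last sum is nonnegative. Denote that sum by $\Sigma$. By Lemma A.1 and (2.1),
$$\mathcal R(\mu)\le\frac C\varepsilon\,\mathbb E_\gamma\big[\mathbf 1_Ae^{-2rs+\theta|s|-\Sigma}\big]\le\frac C{\sqrt\varepsilon}\int e^{-\theta|s|}\,\Xi\,e^{-\Sigma}\,d\beta\,ds+o(1).\tag{A.3}$$
Since $\Psi\ge1$, by (A.2) it suffices to bound the last integral by $C\Pi$.

*Where clipping is inactive.* Let $n(t)=\int_0^te\cdot du=m(t)-\sqrt\varepsilon s(1-h(t))$, and put
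$$x_j=1-h_{j+1}/h_j,\qquad \xi_j=n(t_{j+1})-(1-x_j)\,n(t_j).$$
Under $\beta$, the $\xi_j$ are independent $\mathcal N(0,h_{j+1}x_j)$ variables. If neither $a_j$ nor $a_{j+1}$ is clipped, the $j$th bracket equals $(\xi_j+\sqrt\varepsilon sx_j)^2/(2h_{j+1})$.

For $K\ge K_0:=\max(1,4/\theta^2)$, define
$$\mathcal J_K=\{j:h_{j+1}\ge K\varepsilon\},\qquad R_K=\sup_{h(t)\ge K\varepsilon}\frac{\sqrt\varepsilon\,|n(t)|}{h(t)},\qquad S_K=\{s^2\le K,\ R_K\le\theta/2\},$$
where an empty supremum is zero. The sets $S_K$ increase to the whole space. On $S_K$, we have $\sqrt\varepsilon|m(t)|/h(t)\le\theta/2+K^{-1/2}\le\theta$ whenever $h(t)\ge K\varepsilon$, so no clipping occurs at those times. Consequently $e^{-\Sigma}\le G_Ke^{-s\Lambda_K}$ on $S_K$, where
$$G_K=\exp\Big(-\sum_{j\in\mathcal J_K}\frac{\xi_j^2}{2h_{j+1}}\Big),\qquad \Lambda_K=\sqrt\varepsilon\sum_{j\in\mathcal J_K}\frac{x_j\xi_j}{h_{j+1}}.$$

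*Three estimates.* First, $x_j\ge1-\rho_j$ gives
$$\mathbb E_\beta G_K=\prod_{j\in\mathcal J_K}(1+x_j)^{-1/2}\le\sqrt{2(K+1)}\;\Pi.$$
Indeed, the first index outside $\mathcal J_K$ has $2-\rho_j\le2$. Over the later indices, $\prod(2-\rho_j)\le\prod\rho_j^{-1}\le K+1$.

Second, the law $\beta_K=G_K\beta/\mathbb E_\beta G_K$ is narrower than $\beta$. Under it, $\Lambda_K$ is a centered Gaussian with variance at most
$$\varepsilon\sum_{j\in\mathcal J_K}\frac{x_j}{h_{j+1}}=\varepsilon\sum_{j\in\mathcal J_K}\Big(\frac1{h_{j+1}}-\frac1{h_j}\Big)\le\frac1K.$$
Each moment of $e^{-s\Lambda_K}$ is therefore bounded uniformly for $s^2\le K$.

Third, $n/h$ is a $\beta$-martingale with quadratic variation $1/h-1$. The maximal inequality and Anderson's inequality give $\beta_K(R_{K/2}>\theta/2)\le2e^{-\theta^2K/16}$.

*Summation.* Apply Hölder's inequality under $\beta_K$, using Lemma A.1(a). The set $S_{K_0}$ contributes at most $C\Pi$ to the integral in (A.3). For $K=2^iK_0$ with $i\ge1$, the set $S_K\setminus S_{K/2}$ contributes at most
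$$C\sqrt K\,\Pi\int e^{-\theta|s|}\big(\mathbf 1_{\{s^2>K/2\}}+e^{-cK}\big)\,ds\le C\sqrt K\,e^{-c'\sqrt K}\,\Pi.$$
These bounds are summable in $i$. ∎

### A.4. Proofs of the corollaries

Put $l_j=-\log\rho_j$, so that $\sum_jl_j=L+O(\varepsilon)$. Then $\log\Psi=\sum_j\chi(l_j)$, where
$$\chi(l)=\tfrac12l-\tfrac12\log(2-e^{-l}).$$
This function is convex, with $\chi(0)=0$ and $0\le\chi'\le1/2$. Equal $l_j$ are therefore optimal, and they give $k\chi(L/k)+O(\varepsilon)=\log\Psi_k^*+O(\varepsilon)$. Since $\chi(l)\asymp\min(l,l^2)$, Corollary 3.2 follows.

On the uniform grid, $h(1-i/n)\asymp i/n$. The last factor of $\Psi$ is $\asymp(1+1/(n\varepsilon))^{1/2}$. For $i\ge2$, we have $\rho_{n-i}\ge c$ and $1-\rho_{n-i}\le C/i$. As $\rho(2-\rho)=1-(1-\rho)^2$, the other factors have a bounded product. This proves Corollary 3.3. ∎

## Appendix B. Proofs for the sharp constants and sample sizes

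Define $t_-<t_+$ by
$$h(t_-)=e^{-\sqrt L},\qquad h(t_+)=\varepsilon e^{\sqrt L}.$$
Both times tend to $1$. We now regard $\beta$ also as a law of $\omega$. On $\mathcal F_t$ with $t<1$, it has density $h^{-1/2}e^{-m^2/(2h)}$ with respect to $\gamma$, so under $\beta$ the path has drift $-(m/h)e$.

### B.1. Three lemmas

The first lemma says that the target behaves like $\beta$ between $t_-$ and $t_+$.

**Lemma B.1 (decoupling).** *Consider finite measures whose densities $\varphi_\varepsilon$ with respect to $\beta\otimes ds$ converge in $L^1$ to $\varphi$. Their densities with respect to $\beta$ on $\mathcal F_{t_-}$ and on $\mathcal F_{t_+}$ both converge in $L^1(\beta)$ to $\int\varphi\,ds$.*

*Proof.* Restriction to a $\sigma$-field is a contraction in total variation. We may therefore assume $\varphi_\varepsilon=\varphi_1(u)\varphi_2(s)$, where $\varphi_2$ is bounded with compact support and $\varphi_1$ is a bounded Lipschitz function of finitely many values $u(t)$, $t<1$.

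Replacing $\varphi_1(u)$ by $\varphi_1(\omega)$ costs $O(\sqrt\varepsilon)$, and $\varphi_1(\omega)$ is $\mathcal F_{t_-}$-measurable for small $\varepsilon$. For fixed $s$, the law of $\omega=u+\sqrt\varepsilon se_z$ on $\mathcal F_t$ has $\beta$-density
$$\exp\Big(\sqrt\varepsilon s\,\frac{m(t)}{h(t)}-\frac{\varepsilon s^2}2\Big(\frac1{h(t)}-1\Big)\Big).$$
This is lognormal with mean one, and its logarithm has variance at most $\varepsilon s^2/h(t)$. At $t=t_\pm$ it thus tends to $1$ in $L^1(\beta)$, uniformly for bounded $s$. ∎

**Lemma B.2 (tracking over one stage).** *Let $dY=-\frac12Y\,d\ell+dB$ with $Y_0=0$, where $B$ is a Brownian motion in some filtration. For every bounded stopping time $S$, deterministic $g\in L^2_{\rm loc}$ and $\lambda\in(0,1)$,*
$$\mathbb E\int_0^S\big(\lambda-(Y-g)^2\big)\,d\ell\le\frac{3\lambda^2}{2(1-\lambda)}.$$

*Proof.* First let $g=0$, and put $v=\mathbb E\int_0^SY^2d\ell$. Itô's formula gives $\mathbb EY_S^2=\mathbb ES-v$ and $\mathbb EY_S^4\le6v$. Hence $\mathbb ES\le v+\sqrt{6v}$, and
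$$\lambda\,\mathbb ES-v\le\lambda\sqrt{6v}-(1-\lambda)v\le\frac{3\lambda^2}{2(1-\lambda)}.$$

It remains to show that, on a fixed finite horizon, $g=0$ gives the largest optimal stopping value. Approximate $g$ by a continuous function, round $S$ up to a grid of mesh $w$, and replace the integral by a Riemann sum. The expected errors tend to zero uniformly in $S$, so it suffices to compare the discrete problems.

Their value functions vanish at the horizon and satisfy
$$v_i(x)=\Big(w\big[\lambda-(x-g(iw))^2\big]+Pv_{i+1}(x)\Big)_+,$$
where $P$ is the transition operator of $Y$ over time $w$. They are continuous and compactly supported. Let $v_i^0$ be the value functions for $g=0$. For a bounded Borel set $U$, let $U^*$ be the centered interval of the same measure. We prove by backward induction that
$$\int_Uv_i\le\int_{U^*}v_i^0\qquad\text{for all }U.\tag{B.1}$$

Riesz's inequality [15, Theorem 3.7] states that $\iint f_1(x)f_2(x-y)f_3(y)\,dx\,dy$ does not decrease when the nonnegative functions $f_i$ are replaced by their symmetric decreasing rearrangements $f_i^*$. Since $P$ is a Gaussian convolution followed by a dilation,
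$$\int_UPv_{i+1}\le\int_{U^*}Pv_{i+1}^*.$$
The right side integrates $v_{i+1}^*$ against a symmetric decreasing function. By (B.1) at step $i+1$, the integral of $v_{i+1}^*$ over any centered interval is at most that of $v_{i+1}^0$. The layer-cake formula thus bounds the right side by $\int_{U^*}Pv^0_{i+1}$.

Also, $\int_U(x-g(iw))^2dx\ge\int_{U^*}x^2dx$. Applying these two inequalities to $U\cap\{v_i>0\}$ proves (B.1) at step $i$. Shrinking $U$ to the origin gives $v_0(0)\le v_0^0(0)$. ∎

For a tilt with drift $b$, define
$$\Delta=-\frac mh\,e-b,\qquad \mathcal V=\int_{t_-}^{t_+}|\Delta|^2dt.$$

**Lemma B.3 (total tracking error).** *The following hold under $\beta$.*

*(a) For triggered $k$-stage tilts and $\lambda=\lambda(\varepsilon)\in(0,1)$ bounded away from $1$,*
$$\mathcal V\ge\lambda L-\frac{3k\lambda^2}{2(1-\lambda)}-o_{\mathbb P}(\lambda L).$$

*(b) For scheduled tilts with $k/L^2\to\alpha\in(0,\infty)$, we have $\mathcal V\ge1/(2\alpha)-o_{\mathbb P}(1)$.*

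*Proof.* Use the time $\ell=\log(h(t_-)/h(t))\in[0,L']$, where $L'=L-2\sqrt L$. Under $\beta$, the process $X=-m/\sqrt h$ solves $dX=-\frac12X\,d\ell+dB$. Projecting $\Delta$ onto $e$ gives
$$\mathcal V\ge V(L'),\qquad V(\ell):=\int_0^\ell(X-g)^2,\qquad g=\sqrt h\;\frac{e\cdot b}{|e|^2}.$$
From any stopping time until the end of the current stage, $g$ agrees with an $L^2$ function known at that stopping time. The decaying initial value of $X$ can be absorbed into this function. Conditionally, we are thus in the setting of Lemma B.2.

(a) Let $S$ be the first time $V$ reaches $\lambda L$, or $L'$ if it never does. Cut $[0,S]$ at the update times and whenever $V(\ell)+\lambda\ell$ reaches a multiple of $\lambda\sqrt L$. This gives at most $k+2\sqrt L$ pieces.

Let $D_i$ be the integral of $\lambda-(X-g)^2$ over piece $i$. Then $|D_i|\le\lambda\sqrt L$ and $\sum_i|D_i|\le2\lambda L$. The sum of the conditionally centered $D_i$ therefore has variance at most $2\lambda^2L^{3/2}$. Lemma B.2 bounds the conditional means, and we obtain
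$$\lambda S-V(S)\le(k+2\sqrt L)\,\frac{3\lambda^2}{2(1-\lambda)}+O_{\mathbb P}(\lambda L^{3/4}).$$
Either $V(S)=\lambda L$ or $S=L'$. Both cases give (a).

(b) Add at most $L^{3/2}$ deterministic cuts so that all pieces have lengths $w_i\le L^{-1/2}$. Apply Anderson's inequality conditionally on each piece. It shows that $V(L')$ stochastically dominates a sum of independent variables distributed as $\int_0^{w_i}Y^2d\ell$.

By Cauchy–Schwarz, the mean of this sum satisfies
$$(1+o(1))\sum_i\frac{w_i^2}2\ge\frac{(1+o(1))L'^2}{2(k+L^{3/2})}\longrightarrow\frac1{2\alpha}.$$
Each summand is a nonnegative Gaussian quadratic form, so its variance is at most twice its squared mean. The variance of the sum is thus at most $1/L$ times its mean. Chebyshev's inequality gives (b). ∎

### B.2. Lower bounds in Theorem 4.1, and proof of Theorem 4.2

Suppose that $\sigma^2>0$, which may depend on $\varepsilon$, satisfies $\beta(\mathcal V>\sigma^2)\to1$. Let $T$ be the time at which $\int_{t_-}^t|\Delta|^2$ reaches $\sigma^2$, or $t_+$ if that is earlier. Set
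$$\Phi=\exp\Big(\int_{t_-}^T\Delta\cdot(d\omega-b\,dt)-\frac12\int_{t_-}^T|\Delta|^2dt\Big).$$
Under $\mu$, this is a stochastic exponential with quadratic variation at most $\sigma^2$. Hence
$$\mathbb E_\mu\Phi=1,\qquad \mathbb E_\mu\Phi^2\le e^{\sigma^2}.\tag{B.2}$$

Under $\beta$, we have $d\omega-b\,dt=dB+\Delta\,dt$. By the Dambis–Dubins–Schwarz theorem, $\log\Phi$ agrees on $\{\mathcal V>\sigma^2\}$ with a $\mathcal N(\sigma^2/2,\sigma^2)$ variable independent of $\mathcal F_{t_-}$. By Proposition 2.3 and Lemma B.1, the $\beta$-density of $\nu_\varepsilon$ on $\mathcal F_{t_+}$ differs by $o(1)$ in $L^1$ from its density on $\mathcal F_{t_-}$, and these densities are uniformly integrable. Therefore
$$\big\|\mathrm{Law}_{\nu_\varepsilon}(\log\Phi)-\mathcal N(\sigma^2/2,\sigma^2)\big\|_{\rm TV}\to0.\tag{B.3}$$

*Second moment and KL divergence.* For fixed $\sigma$, (B.3) gives $\liminf\mathbb E_{\nu_\varepsilon}\Phi\ge e^{\sigma^2}$. By Cauchy–Schwarz and (B.2),
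$$\liminf\mathcal R(\mu)\ge e^{\sigma^2}.$$
Let $\Phi_n$ be $\Phi$ clipped to $[1/n,n]$. The entropy inequality gives $\mathrm{KL}(\nu_\varepsilon\|\mu)\ge\mathbb E_{\nu_\varepsilon}\log\Phi_n-\log(1+1/n)$. Letting $\varepsilon\downarrow0$ and then $n\to\infty$ yields $\liminf\mathrm{KL}\ge\sigma^2/2$.

Let $0<\alpha<\infty$. For scheduled tilts, Lemma B.3(b) allows any $\sigma^2<1/(2\alpha)$. For triggered tilts, Lemma B.3(a) with $\lambda=L/(3k)$ allows any $\sigma^2<1/(6\alpha)$. If $\alpha=0$, adding redundant stages shows that every fixed $\sigma$ is allowed. If $\alpha=\infty$, the lower bounds are trivial. This proves all lower bounds in Theorem 4.1.

*Sample size.* By (B.2), the probability that some sample has $\log\Phi\ge y$ is at most $Me^{-y}$. The samples with $\log\Phi<y$ contribute $\nu_\varepsilon(\log\Phi<y)$ to the mean of $\widehat P_M/P_\varepsilon$. Thus, for $\zeta>0$,
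$$\mathbb P\big(\widehat P_M\ge\zeta P_\varepsilon\big)\le Me^{-y}+\zeta^{-1}\nu_\varepsilon(\log\Phi<y).$$

For case 1 of Theorem 4.2, take $y=\sigma^2/4$ and use (B.3), letting first $\varepsilon\downarrow0$ and then $\sigma\to\infty$.

For case 2, Lemma B.3(a) with $\lambda=1-\delta/2$ allows $\sigma^2=(1-\delta)L$. With $y=(\frac12-\frac34\delta)L$, both terms tend to zero. ∎

### B.3. Upper bounds in Theorem 4.1

By monotonicity in $k$, it suffices to treat $0<\alpha<\infty$. Fix $\delta\in(0,1/4)$. Constants may now depend on $\delta$ and $\alpha$. We build a nearly optimal proposal with continuous feedback and then hold its amplitude constant between updates.

**Step 1: a smooth approximation of the target.** Let $\psi(s)$ be the probability density proportional to $1/\cosh(\theta s/2)$. Letting $\varepsilon\downarrow0$ in Lemma A.1(a) with $p=2$ gives
$$f^2/\psi\le Ce^{-\theta|s|}\,\Xi(u).\tag{B.4}$$
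Choose probability densities $q_n\to f$, almost everywhere and in $L^1(\beta\otimes ds)$, that are $C_c^\infty$ functions of $s$ and of finitely many values $u(t)$, $t<1$. By (B.4) and dominated convergence, for some $n$ the density $q=\delta\psi+(1-\delta)q_n$ satisfies
$$\int f^2/q\;d\beta\,ds\le1+2\delta.$$
It depends on the path only up to some time $t_*<1$, and
$$\delta\psi\le q\le C\psi,\qquad |\partial_sq|+|\partial_s^2q|\le Cq.\tag{B.5}$$

**Step 2: the stages before $t_*$.** Let $J=d\beta/d\gamma$ on $\mathcal F_{t_*}$, and let $\bar q=\int q\,ds$. Then $Z_0=\delta+(1-\delta)J\bar q$ is a probability density with respect to $\gamma$, bounded above and below. By martingale representation, it is the Girsanov density of a drift on $[0,t_*]$.

Stop this drift when its energy reaches $K$. As $K\to\infty$, the reciprocal densities converge boundedly to $1/Z_0$. Next, approximate the stopped drift in $L^2(dt\otimes\gamma)$ by step processes whose values are bounded continuous functions of the past. Shrink these values where necessary to keep the energy at most $K+1$. The reciprocal densities then converge in probability and are bounded in every $L^n(\gamma)$.

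We thus obtain tilts on $[0,t_*]$ with finitely many scheduled stages and continuous densities $Z$, such that $1/Z\le Ce^{C\|\omega\|}$ and $1/Z$ is arbitrarily close to $1/Z_0$ in any given $L^n(\gamma)$.

By (B.4), $\int f^2/q\,ds\in L^{p_0}(\beta)$. Also, $J$ and $\bar q$ are bounded, and $J\bar q/Z_0\le1/(1-\delta)$. Hölder's inequality therefore lets us fix one such $Z$, with $k_0$ stages independent of $\varepsilon$, for which
$$\tilde q:=\frac{Zq}{J\bar q}\qquad\text{satisfies}\qquad\int f^2/\tilde q\;d\beta\,ds\le1+5\delta.$$
Note that $\int\tilde q\,d\beta\,ds=\mathbb E_\gamma Z=1$.

**Step 3: continuous feedback after $t_*$.** For $t\ge t_*$, put $D_t=\mathbb E_\gamma[q(\omega,s)\mid\mathcal F_t]$. Define
$$d\mu^\infty=\frac{Z(\omega)\,q(\omega,s)}{D_{t_*}}\,d\gamma,\qquad W=\frac{d\nu_\varepsilon}{d\mu^\infty}.$$
From now on, $\mathbb E$ and $\mathbb P$ refer to $\mu^\infty$.

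The Gaussian transition density shows that $\sqrt{2\pi/\varepsilon}\,D_{t_*}$ is bounded and converges to $J\bar q$. The density of $\mu^\infty$ with respect to $\beta\otimes ds$ therefore converges pointwise to $\tilde q$, and in $L^1$ by Scheffé's lemma.

For $p>2$ close to $2$,
$$\mathbb EW^p\le C\varepsilon^{-1/2}\,\mathbb E_\gamma\Big[\big(\mathbf 1_Ae^{-2rs+7\theta|s|/8}\big)\big(e^{-\theta|s|/8}Z^{1-p}\big)\Big]\le C.$$
The last step is Hölder's inequality. A power slightly above one of the first factor has mean $O(\sqrt\varepsilon)$ by (A.1). Every positive power of the second has mean $O(\sqrt\varepsilon)$ by (2.1) and the bound on $1/Z$.

It follows that the density of $W^2\mu^\infty$ converges in $L^1$ to $f^2/\tilde q$. In particular,
$$\limsup\mathbb EW^2\le1+5\delta.\tag{B.6}$$
Apply Lemma B.1 to $\mu^\infty$, $W\mu^\infty$ and $W^2\mu^\infty$. For $i=1,2$, the conditional expectations $\mathbb E[W^i\mid\mathcal F_{t_\pm}]$ are ratios of the resulting densities, and the two ratios have the same limit in $\beta$-probability. The $\beta$-densities of $\mu^\infty$ on $\mathcal F_{t_+}$ are uniformly integrable, so the difference also tends to zero in $\mu^\infty$-probability. Together with the moment bound, this gives
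$$\mathbb E[W^i\mid\mathcal F_{t_+}]-\mathbb E[W^i\mid\mathcal F_{t_-}]\to0\quad\text{in }L^{p'}(\mu^\infty)\text{ for some }p'>1.\tag{B.7}$$

**Step 4: volatility of the feedback.** After $t_*$, the drift under $\mu^\infty$ is $a_te(t)$ with $a=\partial_m\log D$. The process $a$ is a bounded $\mu^\infty$-martingale, because $\partial_mD$ is a $\gamma$-martingale and (B.5) holds.

Put $H=h+\varepsilon$, and use the time $\ell=\log(H(t_*)/H(t))$, which runs over an interval of length $L+O(1)$. Then
$$da=\frac{\Gamma}{\sqrt H}\,dB_\ell,\qquad \Gamma=H\,\partial_m^2\log D,\qquad \partial_m^2\log D=\frac{\varepsilon\operatorname{Var}(s\mid\mathcal F_t)}{h^2}-\frac1h.$$

By (B.5), $|\partial_m^2\log D|\le C/\varepsilon$. The conditional density of $s$ is, within constant factors, the normalized product of the log-concave function $\psi$ and a Gaussian density of variance $h/\varepsilon$. Such a product has variance at most $h/\varepsilon$ [5]. Hence also $|\partial_m^2\log D|\le C/h$, and so $|\Gamma|\le C$.

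The event $\{|m(t_*)|\le\varepsilon^{-1/4}\}$ has probability tending to one. On it, (B.5) gives $\mathbb E[s^2\mid\mathcal F_{t_*}]\le C$. Since $\varepsilon/h\le e^{-\sqrt L}$ on $[t_-,t_+]$, we get $\mathbb E|\Gamma+1|\to0$ uniformly there. The remaining times have $\ell$-length $O(\sqrt L)$, so
$$\mathbb E\int|\Gamma^2-1|\,d\ell=o(L).\tag{B.8}$$

**Step 5: holding the amplitude.** Let $\mu$ use the $k_0$ stages of Step 2 and then the drift $\bar a\,e(t)$, where $\bar a$ is the value of $a$ at the latest update. The process $Y=\sqrt H(a-\bar a)$ is reset to zero at each update. Between updates it solves $dY=-\frac12Y\,d\ell+\Gamma\,dB$. Moreover,
$$\frac{d\mu^\infty}{d\mu}=e^{N+V/2},\qquad N=\int Y\,dB,\qquad V=\int Y^2d\ell.$$

In both constructions below, the updates include a grid that is uniform in $\ell$, with mesh $w\asymp1/L$. On each cell, $|Y|$ is at most twice the maximal modulus of a martingale with quadratic variation at most $Cw$. Given the past, the cell's contribution $V_i$ to $V$ therefore satisfies $\mathbb E[e^{nV_i}\mid\text{past}]\le1+Cnw^2$, for fixed $n$ and small $\varepsilon$.

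There are $O(L/w)$ cells. Hence $e^V$, and therefore also $e^{\pm N}$, are bounded in every $L^n(\mu^\infty)$ as $\varepsilon\downarrow0$.

Let $N'$ and $V'$ be the contributions of $[t_-,t_+]$ to $N$ and $V$. Then
$$\mathbb E(N-N')^2=\mathbb E(V-V')\le Cw\sqrt L\to0.\tag{B.9}$$

*Scheduled updates.* Use $k-k_0$ cells, so that $w\sim L/k$. On a cell ending at $\ell'$, apply Itô's formula to $(\ell'-\ell)Y^2$, which vanishes at both ends. Summing over the cells gives
$$V\le\int(\ell'-\ell)\,\Gamma^2\,d\ell+\text{a martingale term of variance }O(w^2).$$
By (B.8), $V\le wL/2+o_{\mathbb P}(1)=1/(2\alpha)+o_{\mathbb P}(1)$.

*Triggered updates.* Use $\lceil\delta k\rceil$ cells. In addition, update whenever $|Y|$ reaches $y$, where
$$y^2=\frac{L}{(1-3\delta)k}\asymp\frac1L,$$
but at most $\lfloor(1-2\delta)k\rfloor$ times. For small $\varepsilon$ this uses at most $k$ stages.

First ignore the cap, and let $n_y$ be the number of triggers. Itô's formula for $Y^2$, summed over the stages, together with (B.8) gives $n_yy^2\le L+o_{\mathbb P}(L)$. So the cap is reached with probability tending to zero.

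Next apply Itô's formula to $y^2Y^2-Y^4$. This is zero at the start of each stage and nonnegative at its end, so
$$0\le\int(y^2-6Y^2)\,\Gamma^2\,d\ell+O(y^4L)+O_{\mathbb P}(y^3\sqrt L).$$
By (B.8),
$$V\le\frac{y^2L}6+o_{\mathbb P}(1)=\frac1{6\alpha(1-3\delta)}+o_{\mathbb P}(1).$$
The same bound holds for the capped rule, since the two rules agree with probability tending to one.

**Step 6: conclusion.** In both cases $V\le\sigma^2+o_{\mathbb P}(1)$, with $\sigma^2=1/(2\alpha)$ or $\sigma^2=1/(6\alpha(1-3\delta))$.

The variable $\mathcal E=e^{N'-V'/2}$ is $\mathcal F_{t_+}$-measurable, is bounded in every $L^n$, and has conditional mean one given $\mathcal F_{t_-}$. By (B.7), $\mathbb E[W^2\mathcal E]=\mathbb EW^2+o(1)$. By (B.9), $e^{N+V/2}=\mathcal E\,e^{V+o_{\mathbb P}(1)}$. The moment bounds of Steps 3 and 5 give uniform integrability, so (B.6) yields
$$\limsup\mathcal R(\mu)=\limsup\mathbb E\big[W^2e^{N+V/2}\big]\le(1+5\delta)\,e^{\sigma^2}.$$

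Likewise, $\mathbb E[N'\mid\mathcal F_{t_-}]=0$, (B.7) and (B.9) give $\mathbb E[WN]\to0$. Since $\mathbb E[W\log W]\le\log\mathbb EW^2$,
$$\limsup\mathrm{KL}(\nu_\varepsilon\|\mu)=\limsup\mathbb E\big[W(\log W+N+V/2)\big]\le\log(1+5\delta)+\frac{\sigma^2}2.$$
Letting $\delta\downarrow0$ completes the proof of Theorem 4.1. ∎
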